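# THE ARMIJO PARAMETERS AND THE ORDER OF CONVERGENCE OF A CONDITIONAL GRADIENT METHOD FOR TIME-LAG OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the conditional gradient algorithm of Wong and Teo, with Armijo parameters $\alpha$ and $\beta$, for strongly convex time-lag problems whose optimal control stays uniformly inside the control region. Let $\kappa$ be the ratio of the $L_2$ norm to the $L_\infty$ norm of the initial error. If $\alpha+1-\beta\le c\kappa$, the controls converge geometrically in $L_\infty$. If the control is scalar and $\alpha\ge C\kappa$, the rate is determined by the shape of a weighted initial error near its maximum, and it is not geometric unless that maximum is attained on a set of positive measure. In Wong and Teo's example, with their initial control, the cost error decays geometrically for $\alpha$ near $0$ and $\beta$ near $1$, and has exact order $i^{-3}$ for $\alpha$ near $1$.

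## 1. Introduction

A conditional gradient algorithm for optimal control problems with discrete delays was given by Wong and Teo [13], who proved that its $L_\infty$ accumulation points satisfy a necessary condition for optimality. Its step length is chosen by the Armijo rule, with acceptance parameter $\alpha$ and reduction factor $\beta$. They report in their Remark 4.1 that small $\alpha$ and large $\beta$ usually work best, and they compare five parameter pairs on an example whose optimal control never touches the constraints. We ask whether these parameters affect only constants, or can change the order of convergence.

Rates for conditional gradient methods have been studied in [4]–[9], [11] and [12]. For convex problems the cost error after $i$ steps is $O(1/i)$, and this order cannot be substantially improved in general [4]. Dunn [5], [6] and Kunisch and Walter [8] obtain faster rates from a growth condition on the derivative of the cost at the solution. That condition fails when the derivative vanishes, as it does in the example of [13]. In these results the Armijo parameters enter only the constants. Recent finite-dimensional results are surveyed and extended in [9].

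For a strongly convex cost with an interior minimizer, Wolfe [12] and Guélat and Marcotte [7] proved geometric convergence. Their argument needs a feasible ball in the norm of strong convexity. For control problems this norm is $L_2$, in which the admissible set has no interior. A similar obstruction in kernel methods was noted in [2].

In this paper we show that, for strongly convex problems with a uniformly interior optimal control, the order itself depends on the parameters. Put $\kappa=\|u^0-u^*\|_2/\|u^0-u^*\|_\infty$, where $u^0$ is the initial control and $u^*$ the optimal one.

- If $\alpha+1-\beta$ is below a constant multiple of $\kappa$, the unmodified algorithm converges geometrically in $L_\infty$ (Theorem 4.1).
- For scalar controls this condition is sharp up to a constant factor. When $\alpha$ is above another multiple of $\kappa$, Theorem 4.2 gives two-sided rates, and every cost exponent greater than $1$ occurs. Exact line search behaves in the same way when $\kappa$ is small.
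- Both regimes occur in the example of [13] with the initial control used there (Theorem 5.1).

The mechanism is as follows. A step of length $\sigma$ changes each value of the control by at most a multiple of $\sigma$, so a peak in the error can be removed only if the steps stay long. With $\alpha$ small and $\beta$ near $1$, the accepted step overshoots the minimum along the line, and the cost falls slowly enough for the steps to stay long. Otherwise the bulk of the error disappears first, the steps collapse, and the peak survives.

Exact line search is known to be beaten in other settings by relaxed steps [10] and by open-loop steps [11]. The rescaling used in Sections 4 and 5 is related to the duality between conditional gradient and subgradient methods [1]. To our knowledge, neither the threshold nor the geometric rate obtained here has appeared before.

## 2. The problem, the algorithm and the assumptions

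Let $0=h_0<h_1<\dots<h_s<T$, and consider the system
$$\dot x(t)=\sum_{j=0}^s f^j\big(t-h_j,x(t-h_j),u(t-h_j)\big),\qquad 0<t\le T.$$
The vector $x(0)\in R^n$ is given, as are piecewise continuous values of $x$ and $u$ at negative times. Let $U\subset R^r$ be compact and convex, and let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$. The problem is to minimize over $\mathcal U$
$$J(u)=g(x(T))+\int_0^T\sum_{j=0}^s f_0^j\big(t-h_j,x(t-h_j),u(t-h_j)\big)\,dt .$$

The Hamiltonian is
$$H(t,x,v,\Psi(t))=\sum_{l=0}^n\sum_{j=0}^s f_l^j(t,x,v)\,\psi_l(t+h_j).$$
Here $\psi=0$ after time $T$ and $\psi_0=-1$ on $[0,T]$. For $l\ge1$, $\dot\psi_l=-\partial H/\partial x_l$ and $\psi_l(T)=-\partial g(x(T))/\partial x_l$. Under (A1) below, [13, Theorem 3.1] shows that the derivative of $J$ is represented by
$$\nabla J(u)(t)=-H_u\big(t,x(u)(t),u(t),\Psi(u)(t)\big).$$

We write $\|\cdot\|_p$ for the $L_p[0,T]$ norm and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product. Pointwise statements hold almost everywhere. The following conditions are assumed throughout.

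**(A1)** The functions $f_l^j$ are piecewise continuous in $t$. Their first derivatives in $(x,u)$, and those of $g$, are bounded and Lipschitz in $(x,u)$, uniformly in $t$.

**(A2)** There is $m>0$ such that $\langle\nabla J(u)-\nabla J(v),u-v\rangle\ge m\|u-v\|_2^2$ for all $u,v\in\mathcal U$.

**(A3)** There are an optimal control $u^*$ and a number $\rho>0$ such that $U$ contains the ball of radius $\rho$ about $u^*(t)$ for almost all $t$.

Condition (A1) is that of [13]. It is used only on a bounded set containing the admissible trajectories, so quadratic costs are allowed. Condition (A3) gives $\nabla J(u^*)=0$.

Fix $\alpha,\beta\in(0,1)$ and $u^0\in\mathcal U$ with $u^0\ne u^*$. The algorithm repeats three steps.

**STEP 1.** Put $p^i=\nabla J(u^i)$. Choose $\bar u^i\in\mathcal U$ such that $\bar u^i(t)$ is a boundary point of $U$ minimizing $p^i(t)\cdot v$ over $v\in U$.

**STEP 2.** Put $d^i=\bar u^i-u^i$ and $G_i=-\langle p^i,d^i\rangle$. Stop if $G_i=0$.

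**STEP 3.** Let $\sigma_i$ be the first of $1,\beta,\beta^2,\dots$ for which $J(u^i+\sigma_id^i)\le J(u^i)-\alpha\sigma_iG_i$. Put $u^{i+1}=u^i+\sigma_id^i$.

Step 1 follows [13, Lemma 4.1]. The requirement of a boundary point only restricts the breaking of ties where $p^i(t)=0$.

We use the notation
$$e^i=u^i-u^*,\qquad D(u)=\big(J(u)-J(u^*)\big)^{1/2},\qquad D_i=D(u^i),\qquad \kappa(u)=\frac{\|u-u^*\|_2}{\|u-u^*\|_\infty}.$$
The letters $c,C,K$, with or without subscripts, denote positive constants that depend only on the problem. In particular they do not depend on $\alpha$, $\beta$, $u^0$ or $i$. The symbol $\asymp$ denotes two-sided bounds whose constants may also depend on the run.

## 3. The gradient and the step length

Let $x^*$ and $\Psi^*$ correspond to $u^*$, and put
$$\varphi_t(v)=H(t,x^*(t),u^*(t),\Psi^*(t))-H(t,x^*(t),v,\Psi^*(t)).$$
The two lemmas of this section are proved in the Appendix.

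**LEMMA 3.1.** *The maps $\nabla\varphi_t$ are Lipschitz on $U$, uniformly in $t$, and $\nabla J$ and $D$ are Lipschitz on $\mathcal U$ in the $L_2$ norm. For $u\in\mathcal U$ and $v\in U$,*
$$c\|u-u^*\|_2\le D(u)\le C\|u-u^*\|_2,\qquad \|\nabla J(u)\|_2\le CD(u),\tag{1}$$
$$|\nabla J(u)(t)-\nabla\varphi_t(u(t))|\le CD(u),\tag{2}$$
$$\nabla\varphi_t(v)\cdot(v-u^*(t))\ge m|v-u^*(t)|^2,\qquad c|v-u^*(t)|^2\le\varphi_t(v)\le C|v-u^*(t)|^2.\tag{3}$$

**LEMMA 3.2.** *The algorithm stops only at $u^*$. At every other iterate,*
$$D_i^2\le\langle p^i,e^i\rangle,\qquad D_i^2+\rho\|p^i\|_1\le G_i\le CD_i,\qquad G_i\ge \rho D_i^2/\|e^i\|_\infty,\tag{4}$$
$$c\beta(1-\alpha)G_i\le\sigma_i\le C(1-\alpha)G_i,\qquad D_i^2-D_{i+1}^2\ge\alpha\sigma_iG_i.\tag{5}$$
*In particular $\sigma_i\le CD_i$, and $D_i$ decreases to zero.*

**REMARK 3.1.** By (A2) and (1)–(3), $\kappa(u)$ lies between two constant multiples of $\|\nabla J(u)\|_2/\|\nabla J(u)\|_\infty$. Its size can therefore be read from the first gradient, without knowing $u^*$.

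## 4. The order of convergence

**THEOREM 4.1.** *Assume (A1)–(A3). There is $c_0>0$ such that, if*
$$\varepsilon:=\alpha+1-\beta\le c_0\,\kappa(u^0),$$
*then there is an index $i_0\le C\kappa(u^0)^{-2}$ with*
$$\|u^i-u^*\|_\infty\le CD_i\le C(1-c\alpha)^{i-i_0}D_0\qquad(i\ge i_0).$$
*Moreover, $1-C\varepsilon\le D_{i+1}/D_i\le1-c\alpha$ for all large $i$.*

**PROOF.** Since $\kappa\le\sqrt T$, we may take $c_0$ so small that $\varepsilon\le1/2$. Put $V_i(t)=\varphi_t(u^i(t))^{1/2}$ and $N_i=\|V_i\|_\infty$. We first show that
$$N_{i+1}\le\max\{N_i-c_1\sigma_i,\ KD_i\}.\tag{6}$$

Fix $t$ and put $w=\nabla\varphi_t(u^i(t))$. By Step 1 and (A3),
$$p^i(t)\cdot d^i(t)\le-\rho|p^i(t)|-p^i(t)\cdot e^i(t).$$
With (2) and (3), this gives
$$w\cdot d^i(t)\le-\rho|w|-w\cdot e^i(t)+CD_i\le-cV_i(t)+CD_i.$$
Since $\nabla\varphi_t$ is Lipschitz and $\sigma_i\le CD_i$,
$$V_{i+1}(t)^2\le V_i(t)^2-\sigma_i\big(cV_i(t)-CD_i\big).$$
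If $V_i(t)$ exceeds a large multiple of $D_i$, it follows that $V_{i+1}(t)\le V_i(t)-c_1\sigma_i$. Otherwise $|e^{i+1}(t)|\le|e^i(t)|+C\sigma_i\le CD_i$. This proves (6).

Next we show that the cost cannot fall quickly:
$$D_{i+1}\ge D_i-C_1\varepsilon\sigma_i\qquad\text{if }\sigma_i<1.\tag{7}$$
The admissible control $\hat u=u^i+(\sigma_i/\beta)d^i$ was rejected in Step 3, so $D(\hat u)^2>D_i^2-\alpha\sigma_iG_i/\beta$. As $G_i\le CD_i$, we get $D(\hat u)\ge D_i-C\alpha\sigma_i$. Also $\|\hat u-u^{i+1}\|_2\le C(1-\beta)\sigma_i$. Since $D$ is Lipschitz, (7) follows.

Let $Y_i=N_i/D_i$. By (1) and (3), $c\le Y_i\,\kappa(u^i)\le C$. If $\sigma_i=1$, then $|e^{i+1}(t)|\ge\rho$ for almost all $t$. After enlarging $K$, we therefore have $Y_{i+1}\le2K$ in this case.

Put $\bar Y=\max\{Y_0,2K\}\le C/\kappa(u^0)$. Choose $c_0$ so small that
$$C_1\varepsilon\bar Y\le c_1/2\qquad\text{and}\qquad C_1\varepsilon\sigma_i\le D_i/2\quad\text{for all }i.$$
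Suppose that $Y_i\le\bar Y$ and $\sigma_i<1$. By (7), $D_{i+1}\ge D_i/2$ and
$$N_i-c_1\sigma_i\le Y_i(D_{i+1}+C_1\varepsilon\sigma_i)-c_1\sigma_i\le Y_iD_{i+1}-c_1\sigma_i/2.$$
By (4) and (5), $\sigma_i\ge cG_i\ge cD_i/Y_i$. Hence (6) gives
$$Y_{i+1}\le\max\{Y_i-c/Y_i,\ 2K\},$$
and this also holds when $\sigma_i=1$.

By induction, $Y_i\le\bar Y$ and $Y_{i+1}^2\le\max\{Y_i^2-c,\,4K^2\}$ for all $i$. Thus $Y_i\le2K$ from some index $i_0\le C\kappa(u^0)^{-2}$ onwards. For such $i$ we have $\|e^i\|_\infty\le CD_i$ and $\sigma_iG_i\ge cD_i^2$, so (5) gives $D_{i+1}\le(1-c\alpha)D_i$.

Finally, $\sigma_i\le CD_i<1$ for large $i$, and (7) gives the lower bound on $D_{i+1}/D_i$. ∎

For the converse, let $r=1$ and $U=[a,b]$. The error is measured against the distance from $u^*$ to the opposite end of $U$:
$$z_u(t)=\begin{cases}(u^*(t)-u(t))/(b-u^*(t)),&u(t)\le u^*(t),\\ (u(t)-u^*(t))/(u^*(t)-a),&u(t)>u^*(t).\end{cases}$$
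Thus $c|u-u^*|\le z_u\le C|u-u^*|$. Put $z=z_{u^0}$ and $Z=\|z\|_\infty$. For $\ell>0$ define
$$E(\ell)=\|(z-Z+\ell)_+\|_2,\qquad \nu(\ell)=\frac{E(\ell)^2}{\ell^2}=\int_0^T\Big(1-\frac{Z-z(t)}{\ell}\Big)_+^2dt.$$
The function $\nu$ is positive and nondecreasing, $\nu(0+)=\operatorname{meas}\{z=Z\}$, and $\nu(Z)\le C\kappa(u^0)^2$. When all steps are less than $1$, put
$$P_i=\prod_{j<i}(1-\sigma_j),\qquad\theta_i=P_i^{-1}-1,\qquad L_i=Z-\theta_i .$$

**THEOREM 4.2.** *Assume (A1)–(A3) and $r=1$. There is $C_0$ such that the following holds whenever $\alpha\ge C_0\kappa(u^0)$, for every $\beta\in(0,1)$. The numbers $L_i$ are positive and decrease to zero, and*
$$cL_i\le\|u^i-u^*\|_\infty\le CL_i,\qquad cL_i^2\nu(L_i)\le J(u^i)-J(u^*)\le CL_i^2\nu(2L_i).\tag{8}$$
*Once $L_i\le Z/2$,*
$$\frac{c\alpha}{\nu(8L_i)}\le i\le\frac{C}{\beta(1-\alpha)}\int_{L_i}^Z\frac{d\ell}{\ell\,\nu(\ell)}.\tag{9}$$

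**PROOF.** Since $\kappa(u^0)<1/C_0$, taking $C_0$ large gives $\sigma_i\le CD_0\le1/2$ for all $i$. Put
$$\eta_i=\theta_{i+1}-\theta_i=\sigma_i/P_{i+1},\qquad\zeta_i=z_{u^i}/P_i.$$

If $\bar u^i(t)$ is the endpoint on the opposite side of $u^*(t)$ from $u^i(t)$, and the step does not cross $u^*(t)$, then $z_{u^{i+1}}(t)=(1-\sigma_i)z_{u^i}(t)-\sigma_i$. Equivalently,
$$\zeta_{i+1}(t)=\zeta_i(t)-\eta_i.\tag{10}$$
If the step crosses $u^*(t)$, the right side of (10) is negative. If it moves away from $u^*(t)$, then $\zeta_{i+1}(t)\ge\zeta_i(t)$. So $\zeta_{i+1}\ge\zeta_i-\eta_i$ in all cases, and
$$\zeta_i\ge(z-\theta_i)_+.\tag{11}$$

Consider an index with $L_i>0$. By (11), $u^i\ne u^*$, so the algorithm continues. Also $P_{i+1}\ge1/(2+2Z)\ge c$, so $\sigma_i\le\eta_i\le C\sigma_i$.

If $|e^i(t)|$ exceeds a large multiple of $D_i$, then $p^i(t)$ has the sign of $e^i(t)$ by (2) and (3), and the step is too short to cross $u^*(t)$. Thus (10) holds at such points. At all other points, $|e^{i+1}(t)|\le CD_i$. Hence, for some $K$,
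$$\zeta_{i+1}\le\max\{\zeta_i-\eta_i,\ KD_i\},\qquad\eta_i\le KD_i.$$
Define $B_0=KD_0$ and $B_{i+1}=\max\{B_i-\eta_i,\,KD_i\}$. Then $B_i$ is nonincreasing, $B_i\ge KD_i$, and by induction
$$\zeta_i\le\max\{z-\theta_i,\ B_i\}.\tag{12}$$
Write $E_i=E(L_i)=\|(z-\theta_i)_+\|_2$. From (1), (4) and (12),
$$D_i^2\le\langle p^i,e^i\rangle\le C(D_iE_i+G_iB_i).\tag{13}$$

Let $C_2$ be large, and suppose that $B_i\ge C_2E_i$. There are two cases.

CASE 1. $B_i-\eta_i\ge KD_i$. Then $B_{i+1}=B_i-\eta_i$.

CASE 2. $B_i-\eta_i<KD_i$. Then $B_i<2KD_i$ and $E_i\le2KD_i/C_2$. For $C_2$ large, (13) gives $G_i\ge cD_i$. By (5), $D_i-D_{i+1}\ge c_2\alpha\eta_i$.

The quantity $\Pi_i=B_i+D_i/(c_2\alpha)$ is nonincreasing, and in both cases
$$\Pi_{i+1}\le\Pi_i-\eta_i.\tag{14}$$

Call an index $j$ *exceptional* if $j=0$ or $B_j<C_2E_j$. Since $B_0\le C\|z\|_2=CE_0$, every exceptional index satisfies $B_j\le CE_j$. Therefore $D_j\le CE_j$ and
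$$\Pi_j+\eta_j\le\frac{CE_j}{\alpha}\le\frac{C\nu(Z)^{1/2}}{\alpha}L_j\le\frac{L_j}{2},\tag{15}$$
provided that $C_0$ is large enough.

Now suppose that $L_0,\dots,L_{i-1}$ are positive, and let $j$ be the last exceptional index below $i$. Summing (14) from $j+1$ to $i-1$ and using (15), we obtain
$$\Pi_i+(L_j-L_i)\le\Pi_j+\eta_j\le L_j/2.$$
It follows that
$$L_i\ge L_j/2\ge L_{i-1}/2>0,\qquad B_i\le L_i,\qquad D_i\le D_j\le CE(2L_i).\tag{16}$$
By induction this holds for all $i\ge1$, and the last two bounds also hold for $i=0$. By (11) and (12), $\|\zeta_i\|_\infty=L_i$ and $D_i\ge cE(L_i)$. This proves (8).

By (4), (5) and (8),
$$L_i-L_{i+1}\ge\sigma_i\ge c\beta(1-\alpha)L_i\nu(L_i).$$
Hence $L_i\to0$. Moreover, each interval $[L_{i+1},L_i]$ contributes at least $c\beta(1-\alpha)$ to $\int d\ell/(\ell\nu(\ell))$. This gives the right inequality in (9).

For the left inequality, (5) gives $\sum_{l\ge j}\eta_l^2\le CD_j^2/\alpha$. Let $j$ be the last index with $L_j\ge2L_i$. By (16), $L_j<4L_i$. Cauchy's inequality then yields
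$$L_i^2\le(L_j-L_i)^2\le i\sum_{l\ge j}\eta_l^2\le\frac{Ci}{\alpha}E(8L_i)^2\le\frac{Ci}{\alpha}L_i^2\,\nu(8L_i).$$
This proves (9). ∎

**COROLLARY 4.1.** *Let the hypotheses of Theorem 4.2 hold.*

(i) *If $\operatorname{meas}\{z=Z\}=0$, then neither $\|u^i-u^*\|_\infty$ nor $J(u^i)-J(u^*)$ is $O(\lambda^i)$ for any $\lambda<1$.*

(ii) *If $q>0$ and $\operatorname{meas}\{z>Z-\ell\}\asymp\ell^q$ as $\ell\downarrow0$, then*
$$\|u^i-u^*\|_\infty\asymp i^{-1/q},\qquad J(u^i)-J(u^*)\asymp i^{-1-2/q}.$$

**PROOF.** In case (i), $\eta_i\le CD_i\le CL_i\nu(2L_i)^{1/2}=o(L_i)$, so $L_{i+1}/L_i\to1$. Thus $L_i$ does not decay geometrically. Since $L_i\le C\sum_{l\ge i}D_l$, neither does $D_i$.

In case (ii), $\nu(\ell)$ lies between $\frac14\operatorname{meas}\{z>Z-\ell/2\}$ and $\operatorname{meas}\{z>Z-\ell\}$. Hence $\nu(\ell)\asymp\ell^q$, and (8) and (9) give the result. ∎

**REMARK 4.1.** Take $\beta=1-\alpha$ and a scalar problem with $\operatorname{meas}\{z=Z\}=0$. Convergence is geometric for $\alpha\le c_0\kappa(u^0)/2$ and is not geometric for $\alpha\ge C_0\kappa(u^0)$.

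Every $q$ occurs, for every problem with $r=1$ and every parameter pair. Indeed, choose $u^0$ with $z(t)=Z\big(1-(t/w)^{1/q}\big)_+$, where $Z$ and $w$ are small. Then $\kappa(u^0)\le C\sqrt w$. Such controls lie arbitrarily close to $u^*$ in $L_\infty$.

**REMARK 4.2.** Theorem 4.2 uses the step rule only through (5). Let $K$ be the Lipschitz constant of $\nabla J$. Exact line search satisfies
$$\min\{1,\,G_i/(K\|d^i\|_2^2)\}\le\sigma_i\le G_i/(m\|d^i\|_2^2),$$
and it lowers the cost by at least $(m/2K)\sigma_iG_i$. Since $c\le\|d^i\|_2\le C$ (see the Appendix), Corollary 4.1 holds for exact line search whenever $\kappa(u^0)\le c$. From the same initial controls, the Armijo rule of Theorem 4.1 converges geometrically.

## 5. The example of Wong and Teo

The example in [13] is to minimize
$$J(u)=\tfrac32x(3)^2+\tfrac12\int_0^3u(t)^2dt$$
subject to $\dot x(t)=x(t-1)+u(t)$, with $x=1$ on $[-1,0]$ and $U=[-3,3]$. The initial control is $u^0=0$.

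The method of steps gives $x(3)=37/6+\langle k,u\rangle$, where
$$k(t)=\begin{cases}(t-2)^2/2+3/2,&0\le t\le1,\\ 3-t,&1\le t\le2,\\ 1,&2\le t\le3.\end{cases}$$
Here $\int_0^3 k=31/6$ and $\|k\|_2^2=319/30$. Thus
$$\nabla J(u)=u+\big(37/2+3\langle k,u\rangle\big)k,\qquad u^*=-\delta k,\qquad\delta=185/329,$$
and (A1)–(A3) hold. Also $z=\delta k/(3-\delta k)$, $Z=z(0)$ and $3Z\approx5.72$.

**THEOREM 5.1.** *For this problem and $u^0=0$, there is $\varepsilon_0>0$ with the following properties.*

(i) *If $\alpha+1-\beta\le\varepsilon_0$, then $\|u^i-u^*\|_\infty$ and $J(u^i)-J(u^*)$ decay geometrically.*

(ii) *If $\alpha\ge1-\varepsilon_0$, then for every $\beta\in(0,1)$,*
$$\|u^i-u^*\|_\infty\asymp i^{-1},\qquad J(u^i)-J(u^*)\asymp i^{-3}.$$

Part (i) is a case of Theorem 4.1. Part (ii) does not follow directly from Theorem 4.2, because $\kappa(0)$ is not small. We shall show that the iteration itself produces a control with small $\kappa$.

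For $\alpha$ near $1$, (5) gives $\sigma_i\le C(1-\alpha)<1$. Put
$$\tau_i=3\theta_i,\qquad W_i=-u^i/P_i,\qquad\Lambda_i=\frac{37}{2}+\frac{37}{6}\tau_i-3\langle k,W_i\rangle .$$
Then $p^i=-P_i(W_i-\Lambda_ik)$, and the algorithm becomes
$$W_{i+1}=W_i-(\tau_{i+1}-\tau_i)\operatorname{sign}(W_i-\Lambda_ik),\qquad W_0=0,\tag{17}$$
where $\operatorname{sign}0$ may be $1$ or $-1$. Since $D_i\to0$, (11) shows that $\sup_i\theta_i\ge Z$. We interpolate $W_i$ and $\Lambda_i$ linearly in $\tau$. The next lemma is proved in the Appendix.

**LEMMA 5.1.** *Let $4<\bar\tau<3Z$, and take any sequence of runs with $\alpha\to1$. Along a subsequence, the interpolants converge uniformly for $0\le\tau\le\bar\tau$ and $0\le t\le3$ to a pair $(W,\Lambda)$ such that $\Lambda>0$, the function $\gamma(\tau)=\tau/\Lambda(\tau)$ is increasing, and*
$$W(\bar\tau,t)=\min\{\bar\tau,\ \Lambda(\bar\tau)k(t)\}.$$

**PROOF OF THEOREM 5.1(ii).** Let $L>0$ be small, and put $\theta=Z-L$ and $\bar\tau=3\theta$. Take a subsequence as in Lemma 5.1. At time $\bar\tau$ put
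$$y=W-\delta(1+\theta)k,\qquad\mu=\Lambda-\delta(1+\theta).$$
Thus $y$ is the limit of $-e^i/P_i$ as $\tau_i\to\bar\tau$. We have
$$\mu=-3\langle k,y\rangle,\qquad y=\min\{(3-\delta k)(\theta-z),\ \mu k\}.$$
If $\mu<0$, then $y<0$ everywhere, and the first equation gives $\mu>0$. Hence $\mu\ge0$.

The function $z$ is nonincreasing and $z'(0)<0$, so $\operatorname{meas}\{z>Z-\ell\}$ lies between $c\ell$ and $C\ell$ for small $\ell$. Consequently
$$0\le\mu\le C\int_0^3(z-\theta)_+\,dt\le CL^2.$$
Let $i$ be the last index with $\theta_i\le\theta$. Far along the subsequence, uniform convergence gives
$$\zeta_i\le(z-\theta_i)_++CL^2.\tag{18}$$

On the compact set $S=\{z\ge Z-L/2\}$ we have $z>\theta$. This means that $\delta(1+\theta)k>\bar\tau$, and so $k>\gamma(\bar\tau)$. For $\tau\le\bar\tau$ and $t\in S$,
$$W-\Lambda k\le\Lambda(\gamma-k)<0.$$
Far along the subsequence, all the first $i$ steps therefore have the same direction on $S$, and $\zeta_i=z-\theta_i$ there. Off $S$, (18) gives $\zeta_i<3L/4$ if $L$ is small.

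Thus $\|\zeta_i\|_\infty=Z-\theta_i\ge L$ and $\|\zeta_i\|_2\le CL^{3/2}$, so that $\kappa(u^i)\le CL^{1/2}$. Near its maximum, $z_{u^i}$ equals $P_i(z-\theta_i)$, which satisfies the condition of Corollary 4.1(ii) with $q=1$.

Fix $L$ so small that $C_0CL^{1/2}\le1/2$. Corollary 4.1(ii), with $u^i$ as the initial control, gives the asserted rates far along the subsequence. Every sequence of runs with $\alpha\to1$ has such a subsequence, so the rates hold for all $\alpha$ sufficiently near $1$. ∎

**REMARK 5.1.** We have not computed $\varepsilon_0$. Theorem 5.1 therefore does not classify the five particular pairs in Table 1 of [13]. It also concerns the continuous-time algorithm. On a fixed mesh, the argument of [7] gives geometric convergence for all parameters, with a guaranteed ratio that tends to $1$ as the mesh is refined.

## Appendix

**Proof of Lemma 3.1.** Gronwall's inequality, applied forwards to the state and backwards to the adjoint, shows that these functions are uniformly bounded and that
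$$\|x(u)-x(v)\|_\infty+\|\psi(u)-\psi(v)\|_\infty\le C\|u-v\|_1.$$
By (A1), $\nabla\varphi_t$ and $\nabla J$ are therefore Lipschitz, and
$$|\nabla J(u)(t)-\nabla\varphi_t(u(t))|\le C\|u-u^*\|_1.\tag{19}$$
Together with (A2) and $\nabla J(u^*)=0$, this gives (1) and (2). By (1),
$$|D(u)^2-D(v)^2|\le C\big(D(u)+D(v)\big)\|u-v\|_2,$$
so $D$ is Lipschitz.

Fix $v\in U$, and let $u=v$ on an interval $S$ and $u=u^*$ elsewhere. By (A2) and (19),
$$\int_S\nabla\varphi_t(v)\cdot(v-u^*(t))\,dt\ge m\int_S|v-u^*(t)|^2dt-C(\operatorname{meas}S)^2.$$
Shrinking $S$ to a Lebesgue point proves the first part of (3) for a countable dense set of $v$, and continuity extends it to all $v\in U$. The second part follows by integrating along the segment from $u^*(t)$ to $v$, since $\varphi_t$ and $\nabla\varphi_t$ vanish at $u^*(t)$. ∎

**Proof of Lemma 3.2.** Convexity gives $D_i^2\le\langle p^i,e^i\rangle$. By (A3),
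$$G_i=\langle p^i,e^i\rangle+\langle p^i,u^*-\bar u^i\rangle\ge\langle p^i,e^i\rangle+\rho\|p^i\|_1.$$
Also $G_i\le C\|p^i\|_2\le CD_i$ and $\langle p^i,e^i\rangle\le\|p^i\|_1\|e^i\|_\infty$. This proves (4) and the statement on stopping.

Since $\bar u^i(t)$ is a boundary point, $\|d^i\|_2\ge\rho\sqrt T-\|e^i\|_2$. Also
$$m\|e^i\|_2^2\le G_i\le C\|e^i\|_2\|d^i\|_2.$$
These two bounds give $\|d^i\|_2\ge c$. Hence, for $0\le\sigma\le1$,
$$c\sigma^2\le J(u^i+\sigma d^i)-J(u^i)+\sigma G_i\le C\sigma^2.$$
Acceptance of $\sigma_i$ gives the upper bound on $\sigma_i$ in (5). Rejection of $\sigma_i/\beta$ gives the lower bound when $\sigma_i<1$, and boundedness of $G_i$ gives it when $\sigma_i=1$. The last inequality in (5) is Step 3. Finally,
$$D_i^2-D_{i+1}^2\ge c\alpha\beta(1-\alpha)D_i^4,$$
so $D_i\to0$. ∎

**Proof of Lemma 5.1.**

*(a) The limit system.* Denote the interpolants by $(W^n,\Lambda^n)$. Their mesh size in $\tau$ tends to zero. Each $W^n(\cdot,t)$ is 1-Lipschitz, and the $\Lambda^n$ are uniformly Lipschitz. Pass to a subsequence along which $\Lambda^n$ converges uniformly.

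Suppose that $W^n-W^l$ exceeds $\frac72\|\Lambda^n-\Lambda^l\|_\infty$ plus a suitable multiple of the two mesh sizes. By (17), either $W^n$ falls at unit speed or $W^l$ rises at unit speed, so the difference cannot grow. Hence $W^n$ converges uniformly.

Put $R=W-\Lambda k$. The limit $W$ is 1-Lipschitz in $\tau$, vanishes at $\tau=0$, and satisfies
$$W'=-\operatorname{sign}R\ \text{ where }R\ne0,\qquad\Lambda=\frac{37}2+\frac{37}6\tau-3\langle k,W\rangle.\tag{20}$$
The same comparison shows that $\Lambda$ and $k(t)$ determine $W(\cdot,t)$.

With $Qv=v+3\langle k,v\rangle k$, (20) gives
$$R'\in-Q\,\partial\|R\|_1-\tfrac{37}6k.$$
This is the gradient flow of a continuous convex function for the inner product $\langle Q^{-1}\cdot,\cdot\rangle$. By [3, Théorème 3.1], such a flow has a unique solution from each initial value, and its right derivative exists everywhere and is right continuous. Since $\Lambda$ is an affine function of $(\tau,R)$, it also has a right continuous right derivative.

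From now on, primes denote right derivatives. Where $R=0$, (20) shows that $W'$ is $\Lambda'k$ truncated to $[-1,1]$.

Put
$$I_l(\gamma)=\int_{\{k\le\gamma\}}k^l\,dt,\qquad\Delta(\gamma)=1+3I_2(\gamma)+\gamma\big(\tfrac{28}3-3I_1(\gamma)\big).$$
For $1\le\gamma\le2$,
$$I_1=\frac{\gamma^2+1}2,\qquad I_2=\frac{\gamma^3+2}3,\qquad\Delta=3+\frac{47}6\gamma-\frac{\gamma^3}2\ge\frac{31}3.$$
Initially $W=\tau$ and $\Lambda=37/2-28\tau/3$. This lasts until $\tau_1=111/62$, when $\gamma=1$.

*(b) The inequality $\gamma\Lambda'<1$ holds until $\gamma$ reaches $2$.* Suppose that it holds on $[\tau_1,\tau)$ and that $\gamma\le2$ on $[\tau_1,\tau]$. By right continuity, it suffices to prove it at $\tau$.

On this interval $\gamma$ increases, because $\gamma'=(1-\gamma\Lambda')/\Lambda$. Hence $W=\tau$ where $k\ge\gamma$. Also $R\ge0$ where $k\le\gamma$, since a negative $R$ would there have derivative $1-\Lambda'k>0$. Let $A=\{R>0\}$, a subset of $\{k<\gamma\}$, and let $F=[2,3]$. Differentiating (20) gives
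$$\Lambda'=3I_1-\frac{28}3-3\int_{\{k\le\gamma\}}kW'\,dt.\tag{21}$$

Since $W'\ge-1$, we have $\Lambda'\le3\gamma^2-19/3$, with equality if $\Lambda'\le-1$. Thus $\Lambda'<-1$ for $\gamma<4/3$ and $\Lambda'>-1$ for $\gamma>4/3$. It follows that $F$ enters $A$ immediately after $\tau_1$ and, once it leaves, does not return.

A point can enter $A$ only at a limit of later times at which $\gamma\Lambda'\le-1$. At such times $W'\le-k/\gamma$ on $\{k\le\gamma\}$. Let $\chi=1$ if $F\subset A$, and $\chi=0$ otherwise. Then (21) gives
$$0\ge1+\gamma\Lambda'\ge\frac52\gamma^3-\frac{47}6\gamma+3+3(\gamma-1)\chi.$$
This forces $\gamma<1.55$, and $\gamma<1.4$ if $\chi=1$. Hence every point of $A$ entered it at a time when $k\le\gamma\le1.55$. If $F\subset A$ at the present time, then $A\subset\{k\le1.4\}$.

Now suppose that $\gamma\Lambda'\ge1$ at $\tau$. Then $W'\ge k/\gamma$ on $\{k\le\gamma\}\setminus A$, and (21) yields
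$$\Delta(\gamma)\le3\int_Ak(k+\gamma)\,dt.$$
The right side is at most $4.744+4.44\gamma$ if $F\subset A$, and at most $2.73+2.11\gamma$ otherwise. But $\Delta$ is concave, with $\Delta(1)=31/3$ and $\Delta(2)=44/3$, so it exceeds both bounds on $[1,2]$. This contradiction proves (b).

*(c) The set $A$ is empty when $\gamma=2$.* During stage (b), (20) can be written as
$$\frac{37}2=\Lambda\Delta(\gamma)+3\int_AkR\,dt.\tag{22}$$
Thus $\Lambda\le37/(2\Delta(\gamma))$ and $\tau=\gamma\Lambda<4$. So $\gamma$ reaches $2$ at some time $\tau_2<4$.

Take a point of $A$ at time $\tau_2$. It last entered $A$ when $\gamma$ had some value $\gamma_1$ with $k\le\gamma_1\le1.55$, and $W+\tau$ has been constant since then. Therefore
$$W+\tau\le\frac{37(k+\gamma_1)}{2\Delta(\gamma_1)}\le(k+2)\,\frac{37\gamma_1}{(\gamma_1+2)\Delta(\gamma_1)}\le1.22\,(k+2).$$
For the last step, note that $(\gamma+2)\Delta(\gamma)/\gamma$ has derivative $\frac{47}6-\frac6{\gamma^2}-\frac32\gamma^2-2\gamma<0$ on $[1,2]$, and exceeds $30.4$ at $\gamma=1.55$.

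As $\tau_2=2\Lambda$, we obtain $R\le(k+2)(1.22-\Lambda)$ on $A$. If $A$ is not empty, then $\Lambda<1.22$. Since $3I_2(1.55)+6I_1(1.55)<16$, (22) gives
$$\frac{37}2\le\frac{44}3\Lambda+16(1.22-\Lambda).$$
This means that $\Lambda\le0.765$, which contradicts $\Lambda=\tau_2/2\ge\tau_1/2>0.89$. Hence $W=\min\{\tau,\Lambda k\}$ at time $\tau_2$.

*(d) The solution after $\tau_2$.* We have $d\Delta/d\gamma=28/3-3I_1$, so $\Delta$ is concave on $[2,7/2]$. It is positive there, because $\Delta(2)=44/3$ and $\Delta(7/2)=679/60$. For $\gamma$ in this range define
$$\Lambda=\frac{37}{2\Delta(\gamma)},\qquad\tau=\gamma\Lambda,\qquad W=\min\{\tau,\Lambda k\}.$$
The second equation of (20) holds by the computation that gave (22).

Since $d(\gamma/\Delta)/d\gamma=(1+3I_2)/\Delta^2>0$, the time $\tau$ increases with $\gamma$, starting from $\tau_2$. At $\gamma=7/2$ we have $W=\Lambda k$, so $\Lambda=\delta(1+\tau/3)$ and $\tau=3Z$. Along this curve,
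$$\Lambda'=\frac{3I_1-28/3}{1+3I_2}.$$
The inequality $\gamma\Lambda'<1$ is equivalent to $\Delta>0$. The inequality $\gamma\Lambda'>-1$ follows from
$$\gamma\Big(\frac{28}3-3I_1\Big)\le\frac72\cdot\frac{11}6<11\le1+3I_2.$$
Thus $W$ is 1-Lipschitz and solves (20). By uniqueness it coincides with the limit on $[\tau_2,\bar\tau]$, which proves the lemma. ∎
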